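# SUPERLINEAR CONVERGENCE PER DERIVATIVE EVALUATION OF A FINITE RANK SEMISMOOTH NEWTON METHOD UNDER THE NO-GAP CONDITION, WITH APPLICATIONS TO CONTROL THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas proved local superlinear convergence of a semismooth Newton method for a class of box constrained, Tikhonov regularized problems in $L^p$, $2\le p<\infty$. His theorem assumes the no-gap second order condition, strict complementarity, and a compactness hypothesis, and each step solves an infinite-dimensional linear equation. We modify the method, replacing the Hessian of the unregularized functional by a finite rank operator that is built during the iteration, starting from zero. Near any minimizer satisfying the no-gap condition, the new method converges Q-superlinearly without the other two hypotheses. Its first $n$ iterations use $O(n)$ gradients ($n+O(1)$ if $p=2$) and only $o(n)$ Hessian-vector products. Suppose further that $p=2$ and that this Hessian is Hölder continuous at the minimizer, with singular values $O(k^{-\gamma})$, $\gamma\ge1/2$. Then a variant has error at most $n^{-(\gamma-o(1))n}$ after $n$ evaluations of either kind. No deterministic method based on such evaluations has a better exponent on this class.

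**Key words.** semismooth Newton method, optimal control, no-gap second order conditions, finite rank approximation, oracle complexity

**MSC codes.** 49M15, 49K20, 90C53, 90C60

## 1. Introduction.

Given a measure space $(X,\mathcal S,\mu)$ with $0<\mu(X)<\infty$, we consider the problem

$$\text{(P)}\qquad \min_{\alpha\le u\le\beta\ \text{a.e.}} J(u):=\mathcal J(u)+\frac\kappa2\|u\|_{L^2(X)}^2 .$$

Here $\kappa>0$, and $\mathcal J$ is defined on an open subset of $L^p(X)$, $2\le p<\infty$. Its gradient $\Phi$ is a $C^1$ mapping into $L^\infty(X)$, and the bounds are finite if $p>2$. In control problems, an *evaluation* of $\Phi(u)$ requires solving one state and one adjoint equation. A *product* $\Phi'(u)h$ requires two more linear equations.

Semismooth Newton methods for such problems are developed in [8, 15]. Casas [3, Corollary 2.7] proved local superlinear convergence for (P) under the no-gap second order sufficient condition, strict complementarity, and a compactness and continuity hypothesis (H2) on $\Phi'(u):L^2\to L^p$. Casas and Mateos [4] obtained quadratic convergence of an SQP method for Lipschitz continuous $\Phi'$, again with strict complementarity. Globalized methods with fast local convergence are studied in [16] for strongly convex problems and in [1] under local strong convexity. In these works every iteration contains an infinite-dimensional subproblem, and the rates count outer iterations. Mannel and Rund [12] avoid the products by a Broyden update of the smooth part. Their theory is local, uses a stronger second order assumption, and needs an initial operator close to the true derivative.

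Our purpose is to obtain superlinear convergence under the no-gap condition alone, with all evaluations and products counted. We prove three results.

1. Once an iterate is close to a minimizer satisfying the no-gap condition, Algorithm 1 converges Q-superlinearly in $L^p$. It needs neither strict complementarity, nor (H2), nor an initial approximation of $\Phi'$. Its first $n$ iterations use $O(n)$ evaluations and $o(n)$ products, and the $n$th linear system has order $o(n)$ (Theorem 2.6).
2. If moreover $p=2$, $\Phi'$ is Hölder continuous at the minimizer, and its singular values there are $O(k^{-\gamma})$, then a variant has error at most $n^{-(\gamma-o(1))n}$ after $n$ evaluations and products (Theorem 2.7). The method does not use $\gamma$, and $\gamma=1/2$ is always admissible.
3. For $p=2$ and every $\gamma\ge1/2$, no deterministic method based on function values, evaluations, and products has a better exponent (Theorem 2.8). This includes Krylov implementations of the methods in [3, 4].

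These results are asymptotic and assume exact evaluations. Inner products, pointwise operations, and matrix computations are not counted. We make no new convergence claim for the unmodified algorithm of [3].

Several ingredients have precedents. Compactness is known to yield superlinear convergence of conjugate gradients [17] and of Broyden's method [7]. Our update is related to the adjoint Broyden update [14], and we verify a condition of Dennis–Moré type [5]. Learning a Hessian from an arbitrary initial guess appears in [10] for strongly convex problems in finite dimensions, and old Hessians are reused in [1]. Residual-based estimates of active sets come from [6], and smoothing steps from [15]. In finite dimensions, Newton-type methods without strict complementarity are analyzed in [2]. Lemma 2.1 is in the spirit of [11], and the lower bound adapts the adversary argument of [13].

Section 2 contains the analysis of (P), the method, and the rates. Section 3 treats the three control problems of [3]. The safeguard used by the method is analyzed in the appendix.

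## 2. A finite rank semismooth Newton method to solve (P).

We first derive some consequences of the assumptions. Then we present the method and prove its convergence. The last part determines the optimal rate for $p=2$.

### 2.1. Analysis of (P).

We write $\|\cdot\|_s$ for the norm of $L^s=L^s(X)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. A norm without subscript is the $L^2$ norm or the operator norm on $L^2$. The open ball in $L^p$ is $B_\rho(u)$, and $C$ denotes a generic constant.

Let $-\infty\le\alpha<\beta\le\infty$ and $\mathcal U_{ad}=\{u\in L^p:\alpha\le u\le\beta\text{ a.e.}\}$. As in [3], we assume throughout that

$$\alpha\text{ and }\beta\text{ are finite if }p>2. \tag{2.1}$$

Hence $L^2$ and $L^p$ induce the same topology on $\mathcal U_{ad}$. The functional $\mathcal J$ is of class $C^2$ on an open set $\mathcal A\subset L^p$ containing $\mathcal U_{ad}$. Our only other standing hypothesis is the first one of [3].

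**(H1)** There is a $C^1$ mapping $\Phi:\mathcal A\to L^\infty$ with $\mathcal J'(u)v=\langle\Phi(u),v\rangle$ for all $u\in\mathcal A$ and $v\in L^p$.

Let $\Pi$ be the pointwise projection onto $[\alpha,\beta]$, and put

$$\psi(u)=-\tfrac1\kappa\Phi(u),\qquad T(u)=\Pi\psi(u),\qquad\mathcal F(u)=u-T(u).$$

The first order optimality condition for (P) is $\mathcal F(u)=0$. We also set

$$N=\lceil p/2\rceil-1,\qquad \frac1{p_i}=\max\Big\{\frac12-\frac ip,\frac1p\Big\}\quad(0\le i\le N), \tag{2.2}$$

so that $p_0=2$ and $p_N=p$. The next lemma replaces (H2).

LEMMA 2.1. *Let $R:L^p\to L^\infty$ be linear, bounded, and symmetric with respect to $\langle\cdot,\cdot\rangle$. If $2\le s\le p$, $s\le t\le\infty$, and $\frac1s-\frac1t\le\frac1p$, then*

$$\|Rv\|_t\le C\|R\|_{\mathcal L(L^p,L^\infty)}\|v\|_s, \tag{2.3}$$

*with $C$ independent of $R$. The extension of $R$ to $L^2$ is self-adjoint and compact, and its singular values are $O(k^{-1/(2N+2)})$.*

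*Proof.* By symmetry, $|\langle Rv,w\rangle|\le\|R\|_{\mathcal L(L^p,L^\infty)}\|v\|_1\|w\|_p$. Thus $R$ is also bounded from $L^1$ to $L^{p/(p-1)}$. The Riesz–Thorin theorem gives (2.3) for $\frac1s-\frac1t=\frac1p$, and the other cases follow because $\mu(X)<\infty$.

In particular, $R$ is bounded and self-adjoint on $L^2$. Passing through the exponents (2.2), we see that $R^{N+1}:L^2\to L^\infty$ is bounded, say with norm $M$. Let $h_1,\dots,h_\ell$ be orthonormal. Apply this bound to $\sum c_ih_i$, with $c$ in a countable dense subset of the unit sphere of $\mathbb R^\ell$. This gives $\sum_i|R^{N+1}h_i|^2\le M^2$ a.e. Integration shows that $R^{N+1}$ is a Hilbert–Schmidt operator. By the spectral theorem, $R$ is compact and its singular values are summable to the power $2N+2$. ∎

Since $\mathcal J''(u)$ is symmetric, the lemma applies to $\Phi'(u)$ and to $\Phi'(u)-\Phi'(w)$. Therefore $\Phi':\mathcal A\to\mathcal L(L^2,L^2)$ is continuous.

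Fix $\bar u\in\mathcal U_{ad}$. Let $K=\Phi'(\bar u)$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. For small $t>0$ define
$$\omega(t)=\sup_{u\in B_t(\bar u)}\|\Phi'(u)-K\|.$$
Then $\omega(t)\to0$ as $t\to0$. Integration along segments gives, for $u,w$ near $\bar u$ in $L^p$,

$$\|\Phi(u)-\Phi(w)\|_t\le C\|u-w\|_s\quad\text{for }(s,t)=(2,2),\ (p,\infty),\ (p_i,p_{i+1}), \tag{2.4}$$

$$\|\Phi(u)-\Phi(w)-K(u-w)\|\le\omega(\rho)\|u-w\|\quad\text{if }u,w\in B_\rho(\bar u). \tag{2.5}$$

Put $\bar\pi=\kappa\bar u+\Phi(\bar u)$. The critical cone $C_{\bar u}$ consists of those $v\in L^2$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $\bar\pi v=0$ a.e. The no-gap condition reads as follows.

**(NG)** $\mathcal F(\bar u)=0$, and $J''(\bar u)v^2=\kappa\|v\|^2+\langle Kv,v\rangle>0$ for all $v\in C_{\bar u}\setminus\{0\}$.

The following assumption, with $\gamma>0$, is used only for explicit rates.

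**(R$_\gamma$)** $\omega(t)=O(t^a)$ for some $a>0$, and $\sigma_k=O(k^{-\gamma})$.

By Lemma 2.1, its second part always holds with $\gamma=1/(2\lceil p/2\rceil)$.

LEMMA 2.2. *Under (NG) there are $c,\rho_1>0$ such that*

$$\kappa\|v\|^2+\langle Kv,v\rangle\ge c\|v\|^2\quad\text{if }v\in L^2\text{ vanishes outside }I:=\{\alpha<\bar u<\beta\}, \tag{2.6}$$

$$J(u)\ge J(\bar u)+c\|u-\bar u\|^2\quad\forall u\in\mathcal U_{ad}\cap B_{\rho_1}(\bar u), \tag{2.7}$$

$$c\|u-\bar u\|_p\le\|\mathcal F(u)\|_p\le C\|u-\bar u\|_p\quad\forall u\in B_{\rho_1}(\bar u). \tag{2.8}$$

*Proof.* If $\|w_k\|=1$ and $w_k\rightharpoonup w\in C_{\bar u}$, then compactness of $K$ gives

$$\lim_k\big(\kappa+\langle Kw_k,w_k\rangle\big)=\kappa+\langle Kw,w\rangle>0. \tag{2.9}$$

Positivity is clear for $w=0$, and otherwise follows from (NG) and $\|w\|\le1$. The functions vanishing outside $I$ form a closed subspace contained in $C_{\bar u}$, so (2.6) follows.

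Next we claim that there are no $\vartheta>0$ and $z_k=\bar u+t_kw_k\in\mathcal U_{ad}$, with $\|w_k\|=1$ and $0<t_k\to0$, such that

$$t_k^{-1}\langle\bar\pi,w_k\rangle+\vartheta\big(\kappa+\langle Kw_k,w_k\rangle\big)\le o(1). \tag{2.10}$$

Indeed, $\bar\pi w_k\ge0$ a.e., so (2.10) forces $\langle\bar\pi,w_k\rangle\to0$. A weak cluster point $w$ then satisfies the sign conditions of $C_{\bar u}$ and $\bar\pi w=0$. Hence (2.9) contradicts (2.10).

If (2.7) failed for all $c,\rho_1$, a Taylor expansion based on (2.5) would give (2.10) with $\vartheta=1/2$. This proves (2.7).

Now suppose that $\bar u\ne u_k\to\bar u$ in $L^p$ and $\|\mathcal F(u_k)\|=o(\|u_k-\bar u\|)$. Write $z_k=T(u_k)=\bar u+t_kw_k$ as above. Then $\|z_k-u_k\|=o(t_k)$, and (2.5) gives
$$\kappa z_k+\Phi(u_k)=\bar\pi+t_k(\kappa+K)w_k+o(t_k)\quad\text{in }L^2.$$
The projection inequality $\langle\kappa z_k+\Phi(u_k),w_k\rangle\le0$ yields (2.10) with $\vartheta=1$, which is impossible. Thus $\|u-\bar u\|\le C\|\mathcal F(u)\|$ near $\bar u$.

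Finally, (2.4) and the inequalities of Hölder and Young give
$$\|T(u)-\bar u\|_p\le C\|u-\bar u\|_p^{1-2/p}\|u-\bar u\|^{2/p}\le\tfrac12\|u-\bar u\|_p+C\|u-\bar u\|.$$
Since $u-\bar u=\mathcal F(u)+T(u)-\bar u$, both inequalities in (2.8) follow. ∎

### 2.2. The method and its convergence.

Write $r_j=\|\mathcal F(u_j)\|_p$ and $\psi_j=\psi(u_j)$. The method has three components.

*The finite rank operator.* We maintain a subspace $V_j\subset L^\infty$ of finite dimension $k_j$. Let $P_j$ be the orthogonal projection of $L^2$ onto $V_j$, and let $P_j^\perp=\mathrm{Id}-P_j$. Let $i(j)$ be the largest power of $2$ not exceeding $j$, with $i(0)=0$. Put $K_j=\Phi'(u_{i(j)})$ and

$$H_j=K_j-P_j^\perp K_jP_j^\perp=K_jP_j+(K_jP_j)^*P_j^\perp. \tag{2.11}$$

This operator is self-adjoint, has rank at most $2k_j$, and takes values in $L^\infty$. It is determined by the products $K_jh$ with $h$ in a basis of $V_j$.

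*The Newton equation.* For $\varepsilon_j\ge0$ define
$$\mathbb A_j^\alpha=\{\psi_j\le\alpha+\varepsilon_j\},\quad\mathbb A_j^\beta=\{\psi_j\ge\beta-\varepsilon_j\}\setminus\mathbb A_j^\alpha,\quad\mathbb I_j=X\setminus(\mathbb A_j^\alpha\cup\mathbb A_j^\beta),$$
and consider

$$M_jv:=v+\frac1\kappa\chi_{\mathbb I_j}H_jv=\begin{cases}\alpha-u_j&\text{in }\mathbb A_j^\alpha,\\ \psi_j-u_j&\text{in }\mathbb I_j,\\ \beta-u_j&\text{in }\mathbb A_j^\beta.\end{cases} \tag{2.12}$$

With $\varepsilon_j=0$ and $\Phi'(u_j)$ in place of $H_j$, this is the Newton equation of [3]. Here $M_j:L^p\to L^p$ is a finite rank perturbation of the identity. So (2.12) reduces to a linear system of order at most $2k_j$, and $M_j$ is either invertible or has a nontrivial kernel.

*The safeguard.* For $L\ge0$ let
$$G_L(z)=\Pi\Big(\frac{Lz-\Phi(z)}{L+\kappa}\Big).$$
Start from $z_0=T(u_j)$ and put $z_{k+1}=G_L(z_k)$, where $L$ is the first of $1,2,4,\dots$ for which

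$$\mathcal J(z_{k+1})\le\mathcal J(z_k)+\langle\Phi(z_k),z_{k+1}-z_k\rangle+\tfrac L2\|z_{k+1}-z_k\|^2. \tag{2.13}$$

The safeguard returns the first $z_k$ with $\|\mathcal F(z_k)\|_p\le r_j/2$.

---

**Algorithm 1.** Finite rank semismooth Newton method for (P).

Choose $u_0\in\mathcal A$, and set $V_0=\{0\}$ and $\lambda_0=0$. For $j=0,1,\dots$, while $r_j>0$:

1. Set $\varepsilon_j=3\lambda_jr_j$. If $M_j$ is invertible, let $v_j$ solve (2.12). Otherwise choose $v_j\in\ker M_j\setminus\{0\}$.
2. Let $t_j$ be the first of $1,\frac12,\frac14,\dots$ with $\|t_jv_j\|_p\le\sqrt{r_j}$ and $u_j^+:=u_j+t_jv_j\in\mathcal A$. Compute
$$s_j=\frac{v_j}{\|v_j\|},\qquad q_j=\frac{\Phi(u_j^+)-\Phi(u_j)}{t_j\|v_j\|}-H_js_j,$$
with $s_j=q_j=0$ if $v_j=0$.
3. Let $a_j=\|P_j^\perp q_j\|$ and $\tau_j=\exp\big(-\sqrt{j/(k_j+1)}\big)$. Set $V_{j+1}=V_j+\mathbb Rq_j$ if $a_j>\tau_j$, and $V_{j+1}=V_j$ otherwise.
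4. Put $\hat u_j=u_j^+$ if $p=2$, and $\hat u_j=T^N(\Pi(u_j+v_j))$ if $p>2$.
5. If $\|\hat u_j-u_j\|_p\le\sqrt{r_j}$ and $\|\mathcal F(\hat u_j)\|_p\le r_j/2$, accept $u_{j+1}=\hat u_j$. Otherwise obtain $u_{j+1}$ from the safeguard.
6. Set $\lambda_{j+1}=\max\{\lambda_j,\|\psi_{j+1}-\psi_j\|_\infty/r_j\}$.

---

Every completed iteration satisfies $r_{j+1}\le r_j/2$.

LEMMA 2.3. *The following statements hold for any choice of $v_j\in L^p$ in step 1.*

(i) *If $J$ is bounded below on $\mathcal U_{ad}$, then the algorithm is well defined for every $u_0\in\mathcal A$. Every $L^p$ cluster point of the iterates solves $\mathcal F(u)=0$.*

(ii) *If $\bar u$ satisfies (NG), there is $\rho>0$ such that, once an iterate lies in $B_\rho(\bar u)$, all later iterations are well defined and the iterates remain in $B_{\rho_1}(\bar u)$.*

The proof is in Appendix A. In case (ii), by (2.8), the algorithm can stop only at $\bar u$. We disregard finite termination and work under the following assumption.

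**(S)** $\bar u$ satisfies (NG), some iterate lies in $B_\rho(\bar u)$, and the sequence of iterates is infinite.

The condition on the iterates holds if $u_0\in B_\rho(\bar u)$. It also holds, for any $u_0$, if $\bar u$ is a cluster point. Under (S), for large $j$,

$$c\|u_j-\bar u\|_p\le r_j\le C\|u_j-\bar u\|_p,\qquad r_j\le2^{-j}r_0. \tag{2.14}$$

Hence $u_j$, $u_j^+$, and $u_{i(j)}$ eventually lie in the ball of radius $2^{-j/5}$ around $\bar u$. We put
$$\delta_j=\omega(2^{-j/5}),\qquad m_j=\|(K-H_j)s_j\|.$$
Then $\delta_j\to0$, and the convergence is exponential under (R$_\gamma$). The next theorem shows that $H_j$ becomes accurate along the steps, although $V_j$ is rarely enlarged.

THEOREM 2.4. *Assume (S), with any choice of $v_j\in L^p$ in step 1. Then $k_j=o(j)$ and $m_j\to0$. If also (R$_\gamma$) holds and $0<\gamma'<\gamma$, then $m_j+\delta_j\le n^{-\gamma'}$ for all but $o(n)$ indices $j<n$.*

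*Proof.* Let $U$ be the set of indices at which $V_j$ is enlarged. All indices below are taken sufficiently large.

*Step 1. A representation of $a_j$.* By (2.5) and (2.11),
$$\|q_j-(K-H_j)s_j\|\le\delta_j,\qquad\|K-H_j-P_j^\perp KP_j^\perp\|\le2\delta_j.$$
Thus $\eta_j:=q_j-P_j^\perp KP_j^\perp s_j$ satisfies $\|\eta_j\|\le3\delta_j$. Put $g_j=KP_j^\perp s_j+\eta_j$. Since $g_j-q_j\in V_j$, we obtain

$$a_j=\operatorname{dist}(g_j,V_j),\qquad g_j\in V_{j+1}\ \text{ if }j\in U,\qquad m_j\le a_j+5\delta_j. \tag{2.15}$$

*Step 2. $k_j=o(j)$ and $m_j\to0$.* The sequence $(g_j)$ is relatively compact in $L^2$, because $K$ is compact and $\eta_j\to0$. For $i<j$ in $U$, (2.15) gives $\|g_j-g_i\|\ge a_j$. Hence, for each $\tau>0$, only finitely many $j\in U$ have $a_j\ge\tau$.

If $U$ is infinite, it follows that $\tau_j<a_j\to0$ along $U$. This means that $k_{j+1}/j\to0$ along $U$. The dimension is constant between enlargements, so $k_j=o(j)$. The same conclusion is trivial if $U$ is finite. Consequently $\tau_j\to0$ along the whole sequence. Since $a_j\le\tau_j$ for $j\notin U$, we get $a_j\to0$ and $m_j\to0$.

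*Step 3. A volume estimate.* Assume (R$_\gamma$). Take $j_1<\dots<j_\ell$ in $U$ with $3\delta_{j_1}\le\epsilon:=\ell^{-\gamma}$. We claim that

$$\min_i a_{j_i}\le C\ell^{-\gamma}. \tag{2.16}$$

Let vol denote the square root of the Gram determinant. By (2.15) and Gram–Schmidt orthogonalization,
$$0<\prod_ia_{j_i}\le\operatorname{vol}(g_{j_1},\dots,g_{j_\ell})=\big|\det(\langle g_{j_i},h_l\rangle)_{i,l}\big|,$$
where $h_1,\dots,h_\ell$ is an orthonormal basis of the span of the $g_{j_i}$. In $L^2\times L^2$ consider
$$\xi_i=(P_{j_i}^\perp s_{j_i},\eta_{j_i}/\epsilon),\qquad\zeta_l=(Kh_l,\epsilon h_l).$$
Then $\langle g_{j_i},h_l\rangle=\langle\xi_i,\zeta_l\rangle$. By the Cauchy–Schwarz inequality for determinants, the determinant above is at most $\operatorname{vol}(\xi)\operatorname{vol}(\zeta)$ in absolute value.

Hadamard's inequality gives $\operatorname{vol}(\xi)\le2^{\ell/2}$. The Gram matrix of $\zeta$ is a compression of $K^2+\epsilon^2$, so its $l$th largest eigenvalue is at most $\sigma_l^2+\epsilon^2\le Cl^{-2\gamma}$. Hence $\prod_ia_{j_i}\le C^\ell(\ell!)^{-\gamma}$, which proves (2.16).

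*Step 4. The size of $\tau_j$.* We show that $\tau_j\le j^{-\gamma+o(1)}$. Fix $\theta\in(0,1)$ and write $k=k_j$. If $k\le j^{1-\theta}$, then $\tau_j\le\exp(-j^{\theta/2}/2)\le j^{-\gamma}$ for large $j$.

Otherwise, consider the last $\ell=\lceil\theta k\rceil$ indices $i\in U$ before $j$. They satisfy $i+1\ge k_i+1>(1-\theta)k$. Thus $\delta_i$ is exponentially small in $k$, and (2.16) applies when $j$ is large. Since $a_i>\tau_i$ for these indices,
$$\exp\Big(-\sqrt{\tfrac{j}{(1-\theta)k}}\Big)\le C(\theta k)^{-\gamma}.$$
Using $\log k\ge(1-\theta)\log j$, we get
$$\sqrt{j/(k+1)}\ge\big((1-\theta)^{3/2}\gamma-o(1)\big)\log j.$$
As $\theta$ is arbitrary, $\tau_j\le j^{-\gamma+o(1)}$.

For large $n$, every $j\notin U$ with $n/\log n\le j<n$ therefore satisfies $m_j+\delta_j\le\tau_j+6\delta_j\le n^{-\gamma'}$. At most $k_n+n/\log n+1=o(n)$ indices are excluded. ∎

We next estimate the Newton step. Step 6 of the algorithm is designed so that $\varepsilon_j$ eventually bounds $\|\psi_j-\psi(\bar u)\|_\infty$ while remaining $O(r_j)$.

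THEOREM 2.5. *Assume (S) for Algorithm 1. There is a nonnegative square summable sequence $(\nu_j)$ such that, for large $j$, the operator $M_j$ is invertible and*

$$\|u_j+v_j-\bar u\|\le C(m_j+\delta_j+\nu_j)r_j. \tag{2.17}$$

*Proof.* *Step 1. $\mathbb I_j\subset I$ and $M_j$ is invertible.* By (2.4) and (2.14), $\|\psi_{j+1}-\psi_j\|_\infty\le Cr_j$ for large $j$. So $\lambda_j$ increases to a finite limit $\lambda$, and eventually

$$\|\psi_j-\psi(\bar u)\|_\infty\le\lambda\sum_{i\ge j}r_i\le2\lambda r_j\le\varepsilon_j\le3\lambda r_j. \tag{2.18}$$

In $\mathbb I_j$ we thus have $\alpha<\psi(\bar u)<\beta$. Hence $\mathbb I_j\subset I$ up to a null set, and $\bar\pi=0$ there.

If $M_j$ is singular, then $s_j$ vanishes outside $\mathbb I_j$ and $(\kappa+H_j)s_j=0$ in $\mathbb I_j$. By (2.6),
$$c\le\langle(\kappa+K)s_j,s_j\rangle=\langle(K-H_j)s_j,s_j\rangle\le m_j.$$
By Theorem 2.4, this happens only finitely often.

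*Step 2. The error in the active sets.* Put $e=u_j+v_j-\bar u$ and $\nu_j=\|\chi_{X\setminus\mathbb I_j}e\|/r_j$. By (2.12) and (2.18),
$$|e|=\bar u-\alpha\le6\lambda r_j\ \text{ in }\mathbb A_j^\alpha,\qquad|e|=\beta-\bar u\le6\lambda r_j\ \text{ in }\mathbb A_j^\beta.$$
Since $r_{j+1}\le r_j/2$, every number $h\ge0$ satisfies
$$\sum_{j:\,h\le6\lambda r_j}\frac{h^2}{r_j^2}\le36\lambda^2\sum_{i\ge0}4^{-i}=48\lambda^2.$$
Apply this to $h=\bar u(x)-\alpha$ and $h=\beta-\bar u(x)$, omitting any infinite bound, and integrate over $X$. This proves $\sum_j\nu_j^2<\infty$.

*Step 3. The error in the inactive set.* In $\mathbb I_j$ we have $\kappa(u_j+v_j)+\Phi(u_j)+H_jv_j=0$ and $\bar\pi=0$. Subtraction gives
$$(\kappa+K)e=(K-H_j)v_j-\big[\Phi(u_j)-\Phi(\bar u)-K(u_j-\bar u)\big]\quad\text{in }\mathbb I_j.$$
Test this identity with $\chi_{\mathbb I_j}e$. Using (2.5), (2.6), and (2.14), we find
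$$c\|\chi_{\mathbb I_j}e\|\le m_j\|v_j\|+C\delta_jr_j+\|K\|\nu_jr_j.$$
Now $\|v_j\|\le\|e\|+Cr_j$ and $\|e\|\le\|\chi_{\mathbb I_j}e\|+\nu_jr_j$. Since $m_j\to0$, the term $m_j\|e\|$ can be absorbed, and (2.17) follows. ∎

We can now prove the main result.

THEOREM 2.6. *Assume (2.1) and (H1), and let $\bar u$ satisfy (NG). There is $\rho>0$ such that, if some iterate of Algorithm 1 lies in $B_\rho(\bar u)$, then either the algorithm stops at $\bar u$ or the following statements hold.*

(i) *The point $\hat u_j$ is accepted for all large $j$, $u_j\to\bar u$ in $L^p$, and*
$$\lim_{j\to\infty}\frac{\|u_{j+1}-\bar u\|_p}{\|u_j-\bar u\|_p}=0.$$

(ii) *The first $n$ iterations use $c_pn+O(1)$ evaluations of $\Phi$, $O(1)$ values of $\mathcal J$, and $o(n)$ products. Here $c_2=1$, and $c_p=\lceil p/2\rceil+1$ for $p>2$. The $n$th linear system has order $o(n)$.*

(iii) *If (R$_\gamma$) holds, then $\|u_n-\bar u\|_p\le n^{-(\min\{\gamma,1/2\}-o(1))n}$.*

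*Proof.* Take $\rho$ from Lemma 2.3. By Theorems 2.4 and 2.5, $e_j:=u_j+v_j-\bar u$ satisfies $\|e_j\|=o(r_j)$.

If $p=2$, then $\|v_j\|=O(r_j)$. Hence eventually $t_j=1$ and $\hat u_j-\bar u=e_j$. If $p>2$, then $\|\Pi(u_j+v_j)-\bar u\|\le\|e_j\|$, and $\Pi(u_j+v_j)\to\bar u$ in $L^p$ by (2.1). Since $T$ is continuous and $T(\bar u)=\bar u$, we may apply (2.4) successively with $(p_0,p_1),\dots,(p_{N-1},p_N)$. In both cases $\|\hat u_j-\bar u\|_p\le C\|e_j\|$.

By (2.8) and (2.14), both tests in step 5 are eventually passed, and

$$r_{j+1}\le C(m_j+\delta_j+\nu_j)r_j. \tag{2.19}$$

Together with (2.14), this proves (i).

The safeguard is thus called finitely often. For $p=2$, an accepted iteration evaluates $\Phi$ only at $u_j^+=u_{j+1}$. For $p>2$ it makes $N+2$ evaluations. One product is needed when $V_j$ grows, and $k_j$ products are needed when $j$ is a power of $2$. Their total number is at most $k_n+\sum_{2^l\le n}k_{2^l}=o(n)$. This proves (ii).

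For (iii), let $0<\gamma'<\min\{\gamma,1/2\}$. Square summability shows that only $O(n^{2\gamma'})=o(n)$ indices have $\nu_j>n^{-\gamma'}$. By Theorem 2.4 and (2.19), $r_{j+1}/r_j\le Cn^{-\gamma'}$ for all but $o(n)$ indices $j<n$. The remaining quotients are at most $1/2$. Hence $r_n\le r_0(Cn^{-\gamma'})^{n-o(n)}$, and (iii) follows because $\gamma'$ is arbitrary. ∎

### 2.3. The optimal rate for $p=2$.

The restriction to the exponent $1/2$ in Theorem 2.6(iii) comes from $\nu_j$, the error made in linearizing $\Pi$. It can be removed without further evaluations or products. Let $p=2$ and define
$$\Phi_j(z)=\Phi(u_j)+H_j(z-u_j),\qquad\mathcal F_j(z)=z-\Pi\big(-\tfrac1\kappa\Phi_j(z)\big),$$
$$Q_j(z)=\langle\Phi(u_j),z-u_j\rangle+\tfrac12\langle H_j(z-u_j),z-u_j\rangle+\tfrac\kappa2\|z\|^2.$$
Equation (2.12) is one semismooth Newton step, with enlarged active sets, for $\mathcal F_j(z)=0$. The latter equation reduces to at most $2k_j$ scalar equations for $H_j(z-u_j)$, and we now solve it more accurately.

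---

**Algorithm 2.** Variant for $p=2$.

Replace step 1 of Algorithm 1 by the following, and omit step 6. With $\Delta_j=r_j+\sqrt{r_j}$, find $z\in\mathcal U_{ad}$ such that

$$Q_j(z)\le Q_j(T(u_j))\quad\text{and}\quad\|z-u_j\|\le4\Delta_j, \tag{2.20}$$

$$\|\mathcal F_j(z)\|\le r_j^2\quad\text{or}\quad\|z-u_j\|\ge\Delta_j. \tag{2.21}$$

Set $v_j=z-u_j$.

---

Any solver may be used to find $z$. To see that finitely many operations suffice, let $\tilde G$ be the map $G_L$ with $\Phi_j$ in place of $\Phi$ and $L=\|H_j\|$. It has Lipschitz constant at most $2$. Since $T(u_j)=\Pi((1-\theta)T(u_j)+\theta\psi_j)$ for $\theta\in[0,1]$, we also have $\|\tilde G(u_j)-T(u_j)\|\le r_j$. Hence
$$\|\tilde G(z)-u_j\|\le2\|z-u_j\|+2r_j.$$
Iterate $\tilde G$ from $T(u_j)$ until (2.21) holds. By the last inequality and by (A.1)–(A.2), applied to $Q_j$, all these points satisfy (2.20). Each step lowers $Q_j$ by at least a fixed multiple of $\|\mathcal F_j(z)\|^2>r_j^4$. Since $Q_j$ is bounded on bounded sets, the iteration terminates.

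THEOREM 2.7. *Let $p=2$, assume (H1), and let $\bar u$ satisfy (NG). There is $\rho>0$ such that, if some iterate of Algorithm 2 lies in $B_\rho(\bar u)$, then either it stops at $\bar u$, or Theorem 2.6(i) and the evaluation and product counts of Theorem 2.6(ii) hold. In the latter case, (R$_\gamma$) implies*
$$\|u_n-\bar u\|\le n^{-(\gamma-o(1))n}.$$

*Proof.* Lemma 2.3 and Theorem 2.4 apply, so (2.14) holds and $m_j\to0$. Let $j$ be large and put $z_0=T(u_j)$. Then $\|z_0-\bar u\|\le Cr_j$. By (2.4),
$$\mathcal J(z_0)-\mathcal J(\bar u)\le\langle\Phi(u_j),z_0-\bar u\rangle+Cr_j^2.$$
Since $z_0$ minimizes $\langle\Phi(u_j),\cdot\rangle+\frac\kappa2\|\cdot\|^2$ on $\mathcal U_{ad}$, it follows that $J(z_0)\le J(\bar u)+Cr_j^2$.

For $\|v\|\le4\Delta_j$, the point $u_j+v$ is within $2^{-j/5}$ of $\bar u$. Therefore (2.5) gives
$$\big|J(u_j+v)-\mathcal J(u_j)-Q_j(u_j+v)-\tfrac12\langle(K-H_j)v,v\rangle\big|\le\delta_j\|v\|^2.$$
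Apply this to $v=v_j$ and $v=z_0-u_j$. Using (2.7), (2.20), and $\|H_j\|\le2\|K_j\|\le C$, we obtain
$$c\|z-\bar u\|^2\le J(z)-J(\bar u)\le Cr_j^2+(m_j+\delta_j)\|v_j\|^2.$$
As $\|v_j\|\le\|z-\bar u\|+Cr_j$, this implies $\|v_j\|\le Cr_j<\sqrt{r_j}$. Thus $t_j=1$, and the first alternative in (2.21) holds. Consequently
$$\|\mathcal F(z)\|\le r_j^2+\tfrac1\kappa\|\Phi(z)-\Phi_j(z)\|\le C(m_j+\delta_j+r_j)r_j.$$
So $z$ is accepted, and (2.19) holds with the exponentially small sequence $\nu_j=r_j$. The rest of the proof of Theorem 2.6 now applies for every $\gamma'<\gamma$. ∎

By a *call* we mean one computation of the pair $(\mathcal J(u),\Phi(u))$ or of a product $\Phi'(u)h$. The first $n$ iterations of Algorithm 2 make $n+o(n)$ calls. Hence the estimate of Theorem 2.7 also holds with $n$ counting calls. In particular, accuracy $\epsilon$ is reached after at most
$$\Big(\frac1\gamma+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
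calls as $\epsilon\to0$.

We show that the constant $1/\gamma$ cannot be lowered. A *deterministic method* is any rule that chooses each call, and an approximation $\tilde u_n\in L^2$ after $n$ calls, from the answers received so far.

THEOREM 2.8. *Let $X=(0,1)$ with Lebesgue measure, $p=2$, $\kappa=1$, $\alpha=-\infty$, $\beta=\infty$, and $\gamma\ge1/2$. For every deterministic method there is a quadratic functional $\mathcal J$ satisfying (H1) such that $J$ is strongly convex, its minimizer $\bar u$ satisfies (NG) and (R$_\gamma$), and*
$$\|\tilde u_n-\bar u\|\ge n^{-(\gamma+o(1))n}.$$

*Proof.* The numbers $b_k=k^{-\gamma}/(4\log(k+2))$, $k\ge1$, are decreasing, square summable, and at most $1/4$. For any orthonormal sequence $h_0=1,h_1,h_2,\dots$ of functions with values $\pm1$, define
$$Kv=-\sum_{k\ge1}b_k\big(\langle v,h_{k-1}\rangle h_k+\langle v,h_k\rangle h_{k-1}\big),\qquad\mathcal J(u)=\tfrac12\langle Ku,u\rangle-\langle h_0,u\rangle.$$
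Then $\|Kv\|_\infty\le2\|b\|_{\ell^2}\|v\|$, so (H1) holds. Moreover $\|K\|\le1/2$, so $J$ is strongly convex. Truncating the sum gives $\sigma_{k+1}\le2b_k$, which proves (R$_\gamma$).

The minimizer is $\bar u=\sum_{l\ge0}(-K)^lh_0$. The matrix of $-K$ in the system $(h_k)$ has nonnegative entries. Therefore
$$\langle\bar u,h_{n+1}\rangle\ge b_1\cdots b_{n+1}=n^{-(\gamma+o(1))n}.$$

It remains to choose the $h_k$. The answer to the $n$th call is determined by $w_n$ and $Kw_n$, where $w_n$ is the queried point or, for a product, the queried direction. The Hobby–Rice theorem [9] states that finitely many integrable functions on $(0,1)$ are all orthogonal to some function with values $\pm1$. When the $n$th call is made, we choose such a function $h_n$ orthogonal to
$$h_0,\dots,h_{n-1},\qquad w_1,\dots,w_n,\qquad\tilde u_{n-1}.$$
All later $h_k$ will also be orthogonal to $w_n$. Thus $Kw_n$ depends only on $h_0,\dots,h_n$, and the answers given are consistent with the final operator $K$. Since $\tilde u_n\perp h_{n+1}$, we conclude that $\|\tilde u_n-\bar u\|\ge\langle\bar u,h_{n+1}\rangle$. ∎

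*Remark* 2.9. These examples satisfy all hypotheses of [3], including strict complementarity. So, for $p=2$ and under (NG) and (R$_\gamma$) with $\gamma\ge1/2$, the optimal exponent is the same as for unconstrained strongly convex quadratic problems. Taking $\gamma=1/2$ shows that Algorithm 1 already has the optimal exponent when only (H1), (NG), and Hölder continuity of $\Phi'$ at $\bar u$ are assumed.

## 3. Application of the algorithms to some control problems.

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $A$ be a uniformly elliptic operator in divergence form, with bounded coefficients and nonnegative zeroth order coefficient. In each problem below, $\mathcal J(u)$ is the integral of $L(\cdot,y_u)$, where $y_u$ is the state, and $\varphi_u$ denotes the adjoint state. We keep the assumptions on the data made in [3, section 3], where (H1) is established for all three problems. The solution of a semilinear state equation is counted as one solve.

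### 3.1. Distributed control of a semilinear elliptic equation.

The state equation is
$$Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.$$
Assumptions (A1)–(A2) of [3] require $f$ and $L$ to be of class $C^2$ in $y$, with $\partial_yf\ge0$, together with integrability, local boundedness, and uniform continuity conditions. By [3, section 3.1], the maps $u\mapsto y_u$ and $u\mapsto\varphi_u$ are then $C^1$ from $L^2(\Omega)$ to $H_0^1(\Omega)\cap C(\bar\Omega)$. Hypothesis (H1) holds with $p=2$ and $\Phi(u)=\varphi_u$, and
$$\Phi'(u)=S_u^*W_uS_u.$$
Here $S_u$ is the solution operator of the Dirichlet problem for $A+\partial_yf(\cdot,y_u)$, and $W_u$ is multiplication by the bounded function $\partial_y^2L(\cdot,y_u)-\varphi_u\partial_y^2f(\cdot,y_u)$.

COROLLARY 3.1. *Under these assumptions, let $\bar u$ satisfy (NG). Suppose that Algorithm 1 or 2 produces an iterate sufficiently close to $\bar u$ and does not terminate. Then it converges Q-superlinearly to $\bar u$ in $L^2(\Omega)$. Its first $n$ iterations solve $n+O(1)$ state and adjoint equations each, and $o(n)$ further linear equations. If in addition $\partial_y^2f$ and $\partial_y^2L$ are locally Hölder continuous in $y$, uniformly in $x$, then Algorithm 2 satisfies*
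$$\|u_n-\bar u\|_{L^2(\Omega)}\le n^{-(4/d-o(1))n}.$$

*Proof.* By Theorems 2.6 and 2.7, it suffices to verify (R$_{4/d}$) under the additional assumption. The operators $S_u$ are uniformly bounded on $L^2(\Omega)$, and
$$S_u-S_{\bar u}=S_u\big[\partial_yf(\cdot,y_{\bar u})-\partial_yf(\cdot,y_u)\big]S_{\bar u}.$$
The state and the adjoint state are locally Lipschitz functions of $u$ in the maximum norm. Hence $S_u$, $W_u$, and $\Phi'(u)$ are Hölder continuous at $\bar u$.

The embedding $\iota:H_0^1(\Omega)\to L^2(\Omega)$ has singular values $O(k^{-1/d})$, by comparison of the Dirichlet eigenvalues with those of a cube containing $\Omega$. By the Lax–Milgram theorem, $S_{\bar u}=\iota E\iota^*$ with $E$ bounded. Thus $K$ contains four factors $\iota$ or $\iota^*$. The inequality $\sigma_{k+l-1}(RR')\le\sigma_k(R)\sigma_l(R')$ gives $\sigma_k=O(k^{-4/d})$. ∎

Theorem 2.8 concerns the abstract class. We do not claim that $4/d$ is optimal for methods that exploit the differential equation in other ways.

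### 3.2. Bilinear boundary control of a semilinear elliptic equation.

For $d\in\{2,3\}$ and $\alpha\ge0$, consider
$$Ay+f(x,y)=0\ \text{ in }\Omega,\qquad\partial_{n_A}y+uy=g\ \text{ on }\Gamma.$$
Under the assumptions of [3, section 3.2], (2.1) and (H1) hold with $X=\Gamma$ and $\Phi(u)=-(y_u\varphi_u)|_\Gamma$. The exponent is $p=2$ if $d=2$, and $p\in(2,3]$ if $d=3$. Theorem 2.6 gives Q-superlinear convergence near every minimizer satisfying (NG). Eventually each iteration makes one evaluation of $\Phi$ if $d=2$ and three if $d=3$. The average number of products per iteration tends to zero.

### 3.3. Distributed control of a semilinear parabolic equation.

Finally, let the bounds be finite, and consider
$$\partial_ty+Ay+f(x,t,y)=u$$
in a cylinder over $\Omega$ with finite time horizon, with homogeneous Dirichlet data and a bounded initial state. Under the assumptions of [3, section 3.3], (H1) holds with $\Phi(u)=\varphi_u$. One can take $p=2$ if $d=1$, and $1+d/2<p<4$ if $d\in\{2,3\}$. Theorem 2.6 applies near every minimizer satisfying (NG), with $c_p=1$ and $c_p=3$, respectively. The estimates of [3, Theorem 3.1(ii)–(iii)], which serve there to verify (H2), are not needed.

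## Appendix A. Proof of Lemma 2.3.

The search in step 2 is finite because $\mathcal A$ is open and $r_j>0$. Step 4 is well defined because $\mathcal U_{ad}\subset\mathcal A$. It remains to examine the safeguard.

For $z\in\mathcal U_{ad}$ we have $\|G_L(z)-z\|_p\le\|\kappa z+\Phi(z)\|_p/(L+\kappa)$. Moreover, $\Phi'$ is locally bounded in $\mathcal L(L^2,L^2)$. Hence (2.13) holds for large $L$, and the selected $L$ is locally bounded as a function of $z\in\mathcal U_{ad}$.

The point $G_L(z)$ minimizes the $(L+\kappa)$-strongly convex function $\langle\Phi(z),\cdot\rangle+\frac\kappa2\|\cdot\|^2+\frac L2\|\cdot-z\|^2$ on $\mathcal U_{ad}$. Comparing with its value at $z$ and using (2.13), we get

$$J(z_{k+1})\le J(z_k)-\frac{L+\kappa}2\|z_{k+1}-z_k\|^2. \tag{A.1}$$

For $t\in[\alpha,\beta]$, $h\in\mathbb R$, and $\theta\in(0,1]$, one has $|\Pi(t+\theta h)-t|\ge\theta|\Pi(t+h)-t|$. With $\theta=\kappa/(L+\kappa)$ this gives

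$$(L+\kappa)\|z_{k+1}-z_k\|\ge\kappa\|\mathcal F(z_k)\|. \tag{A.2}$$

We claim that the safeguard terminates whenever the values $J(z_k)$ are bounded below. Otherwise $\|\mathcal F(z_k)\|_p>r_j/2$ for all $k$. Then $\|\mathcal F(z_k)\|$ is also bounded away from zero, because $|\mathcal F(z_k)|\le\beta-\alpha<\infty$ if $p>2$. By (A.1) and (A.2), $\sum_k\|z_{k+1}-z_k\|<\infty$. Thus $(z_k)$ converges in $L^2$, and hence in $L^p$, to a point of $\mathcal U_{ad}$. The selected values of $L$ are therefore bounded. Now (A.2) gives $\|\mathcal F(z_k)\|\to0$, a contradiction.

*Proof of* (i). By the claim, the algorithm is well defined. Since $r_j\to0$ and $T(u_j)\in\mathcal U_{ad}$, every cluster point belongs to $\mathcal U_{ad}$. By continuity it is a zero of $\mathcal F$.

*Proof of* (ii). We have $G_L(\bar u)=\bar u$. By (2.4), $\|G_L(z)-\bar u\|_p\le C\|z-\bar u\|_p$ near $\bar u$, uniformly in $L\ge0$. Choose $\rho_2\le\rho_1$ so that every $G_L$ maps $B_{\rho_2}(\bar u)$ into $B_{\rho_1}(\bar u)$.

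By continuity, (2.1), and (2.7), there is $\rho_3\in(0,\rho_2]$ such that every $u\in B_{\rho_3}(\bar u)$ has the following properties:

- $T(u)\in B_{\rho_2}(\bar u)$;
- every $z\in\mathcal U_{ad}\cap B_{\rho_1}(\bar u)$ with $J(z)\le J(T(u))$ lies in $B_{\rho_2}(\bar u)$;
- $\|u-\bar u\|_p+\|\mathcal F(u)\|_p^{1/2}<\rho_1$.

Let $u_j\in B_{\rho_3}(\bar u)$. If $\hat u_j$ is accepted, it lies in $B_{\rho_1}(\bar u)$ by the third property. Otherwise, the first two properties and (A.1) show inductively that all $z_k$ lie in $B_{\rho_2}(\bar u)$. Then $J(z_k)\ge J(\bar u)$, so the safeguard terminates. In both cases $u_{j+1}\in B_{\rho_1}(\bar u)$, and (2.8) gives
$$\|u_{j+1}-\bar u\|_p\le r_{j+1}/c\le r_j/(2c).$$
Finally, choose $\rho\le\rho_3$ so that $\|\mathcal F(u)\|_p<c\rho_3$ on $B_\rho(\bar u)$. Since the residuals decrease, induction shows that all iterates following one in $B_\rho(\bar u)$ remain in $B_{\rho_3}(\bar u)$. ∎
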